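# On the reliability and speed-up of Parallel Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Parallel Chain (PC) algorithm, $p\ge2$ lazy Metropolis chains of fixed length $L$ are repeatedly restarted from one of their end states. We consider all selection functions that see only energy differences and coincidences of states, and whose probabilities are of exponential order in the inverse temperature $\beta$. Among these we determine the reliable ones, that is, those leading to the global minima of every finite landscape. For $L\geq2$, selection with weights $\exp(-\theta\beta U)$, $\theta\ge0$, is reliable exactly when $\theta\le p-1$. The choice $\theta=p-1$ has the best convergence exponent of all reliable selection functions, on all landscapes simultaneously. Moreover, a selection function is reliable if and only if its exponent never exceeds that of $p$ independent runs. Every unreliable one has unbounded speed-up over a suitable family of landscapes.

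**Keywords: Simulated Annealing, Selection functions, Virtual energy, Speed-up**

## 1 Introduction and Results

A *landscape* consists of a finite set $X$, a non-constant energy $U:X\to\mathbb R$ and an irreducible Markov kernel $q$ such that $q(x,x)>0$ and $q(x,y)>0\Leftrightarrow q(y,x)>0$ for all $x,y$. Distinct states with $q(x,y)>0$ are neighbors, which makes $X$ a connected graph. The set of global minima is $X_{\min}$. The Metropolis kernel $P_\beta$ is given off the diagonal by
$$P_\beta(x,y)=q(x,y)\exp\left(-\beta(U(y)-U(x))^+\right).$$

Fix $p\ge2$ and $L\ge1$. In one round of the PC algorithm, $p$ processors start from the current state $x$ and independently make $L$ steps of $P_\beta$. One of their end states $v=(v_1,\dots,v_p)$ becomes the next state. We write $X_n$ for the state after $n$ rounds.

The *type* of $(x,v)$ consists of the differences $\Delta_j=U(v_j)-U(x)$ and the pattern of equalities among $x,v_1,\dots,v_p$. We write $a_\beta\asymp b_\beta$ if $C^{-1}b_\beta\le a_\beta\le Cb_\beta$ for all $\beta\ge0$, with $C$ independent of $\beta$. By convention $\exp(-\beta\cdot\infty)=0$.

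**Definition 1.1** *A selection function $F$ assigns to every $\beta\ge0$ and every type a probability vector $(F_\beta(i\mid x,v))_{1\le i\le p}$ such that*
$$F_\beta(i\mid x,v)\asymp\exp(-\beta c_i(x,v))\quad\text{for some }c_i(x,v)\in[0,\infty].$$
*The end state of processor $i$ is selected with probability $F_\beta(i\mid x,v)$.*

No continuity, monotonicity or symmetry is assumed. The following are examples.

1. Any $F$ that does not depend on $\beta$. This includes Best-Wins and Worst-Wins, which choose uniformly among the processors of least or greatest energy, and First-Wins, which chooses the first processor with $v_i\ne x$ if there is one.
2. Chance-to-anyone, where all probabilities are bounded away from zero.
3. Boltzmann selection $B_\theta$, $\theta\ge0$, where $F_\beta(i\mid x,v)$ is proportional to $\exp(-\theta\beta U(v_i))$.

Let $Q_\beta$ be the transition kernel of one round and $\mu_\beta$ its stationary measure.

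**Definition 1.2** *$F$ is reliable (for the given $p$ and $L$) if $\lim_{\beta\to\infty}\mu_\beta(X_{\min})=1$ on every landscape.*

**Remark 1.3** *The model is that of Meise [M98]. He established convergence for First-Wins, Worst-Wins and Chance-to-anyone. He showed that Best-Wins converges for $L=1$ but can fail for $L\ge2$, and gave a landscape-dependent condition on $p$ and $L$ for its convergence. He mentions, but does not analyze, the Boltzmann selection of [DLS93]. Best-Wins remains in use, for instance in [FGLV13].*

Consider the types in which $m$ processors end in the same state $y\ne x$, where $U(y)-U(x)=\Delta$, and all others end in $x$. Let $\ell_m(\Delta)$ be the least value of $c_i(x,v)$ over these types and over all $i$ with $v_i=y$. Thus $\ell:=\ell_1$ is the cost of selecting a lone mover.

**Theorem 1.4** *Necessary and sufficient condition.*
*A selection function is reliable if and only if the following two conditions hold for some $\lambda\in[0,p-1]$.*

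*(A) For every type and every $i$,*
$$c_i(x,v)+\sum_{j\ne i}\Delta_j^+\ \ge\ \lambda\Delta_i .$$

*(B) For $L\ge2$: $\ell(\Delta)=\lambda\Delta$ for all $\Delta>0$ and, if $\lambda>0$, also $\ell(\Delta)=0$ for all $\Delta\le0$.*
*For $L=1$: $\min_{1\le m\le p}\{\ell_m(\Delta)+(m-1)\Delta\}=\lambda\Delta$ for all $\Delta>0$.*

*In this case $\mu_\beta(x)\asymp\exp(-\beta(1+\lambda)(U(x)-\min U))$ on every landscape.*

We call $\lambda$ the *pressure* of $F$.

**Corollary 1.5** *a) Let $L\ge2$ and let $F$ be independent of $\beta$. Then $F$ is reliable if and only if, for every $\Delta>0$, a lone mover that has climbed by $\Delta$ is selected with positive probability from at least one processor. The pressure is then $0$.*

*b) For $L\ge2$, $B_\theta$ is reliable if and only if $\theta\le p-1$. For $L=1$ it is always reliable. When it is reliable, its pressure is $\min\{\theta,p-1\}$.*

We measure speed by the optimal convergence exponent
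$$\alpha_F:=\liminf_{N\to\infty}\ \frac{-1}{\ln N}\,\ln\ \inf_{0\le\beta_1\le\dots\le\beta_N}\ \max_x\ \mathbb P_x(X_N\notin X_{\min}),$$
where round $n$ uses $\beta_n$. Let $\alpha$ be the same quantity for sequential annealing, the case $p=L=1$. The best final state of $p$ independent sequential runs has exponent $p\alpha$.

Exponents are compared on *nontrivial* landscapes, those in which some state has no path of non-increasing energy to $X_{\min}$. On these $0<\alpha<\infty$.

**Theorem 1.6** *Speed-up.*
*a) If $F$ is reliable with pressure $\lambda$, then on every nontrivial landscape*
$$\alpha\le\alpha_F\le(1+\lambda)\alpha\qquad\text{and}\qquad\alpha_F\le\alpha_{B_{p-1}}.$$
*For $L\ge2$ each of the values $\alpha$ and $(1+\lambda)\alpha$ is attained on some landscape. For $L=1$ we always have $\alpha_F=\alpha$.*

*b) If $F$ is not reliable, then $\alpha_F/\alpha$ is unbounded over the nontrivial landscapes.*

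*Hence a selection function is reliable if and only if $\alpha_F\le p\alpha$ on every nontrivial landscape.*

There is a similar alternative for the first hitting time $\tau$ of $X_{\min}$ at constant $\beta$. Put
$$\Gamma_F:=\lim_{\beta\to\infty}\beta^{-1}\ln\max_x\mathbb E_x\tau ,$$
and let $\Gamma$ be the same quantity for the sequential chain. This is the critical depth of Hajek [H88].

**Theorem 1.7** *Hitting times.*
*a) If $F$ is reliable with pressure $\lambda$, then $\Gamma\le\Gamma_F\le(1+\lambda)\Gamma$ on every landscape.*

*b) Let $L\ge2$ and $\ell(0)=0$, and suppose that $F$ is not reliable. Then there is $K<\infty$ such that for every $n\geq1$ there are two landscapes, with at most $Kn$ states each, having the following properties.*

- *On the first, $\Gamma\ge n$ and $\Gamma_F\le K$.*
- *On the second, $\Gamma\le K$ and $\Gamma_F\ge n$. Moreover $\max U-\min U\ge n$ and $\mu_\beta(U\ge\max U-K)\to1$.*

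The condition $\ell(0)=0$ holds whenever $F$ looks only at energies. So part b) covers Best-Wins and every $B_\theta$ with $\theta>p-1$.

**Remark 1.8** *The comparison of interacting and independent searches goes back to Azencott and Graffigne [AG92], who treat one particular interaction scheme. Acceptance criteria of a single chain were classified under detailed balance by Schuur [S97]. Fukushima-Kimura and Sakai [FS26] show that the Digital Annealer, a different parallel scheme, has the sequential exponent. This resembles our case $\lambda=0$.*

*We use the costs $s$ and $k$ of [M98], the Matrix-Tree Theorem as in [FW84], the order balance equations of [CK89], and the formula of Catoni and Trouvé for the exponent. The main new step is the derivation of (A) and (B) from reliability alone, by gluing landscapes. It is modeled on the classical derivation of a thermodynamic potential from the impossibility of perpetual motion.*

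**Remark 1.9** *Throughout, $p$ and $L$ are fixed and $\beta$ is constant within a round. Nothing is claimed for growing $L$, for selection that uses absolute energies or whole trajectories, or for schemes that carry several states into the next round.*

## 2 Convergence of the homogeneous algorithm

### 2.1 Asymptotics of $Q_\beta$ and $\mu_\beta$

Let $s(x,y)$ be the minimum of $\sum_i(U(\gamma_{i+1})-U(\gamma_i))^+$ over the paths $\gamma$ from $x$ to $y$ with at most $L$ edges, where $\min\emptyset=\infty$. Since $q(x,x)>0$, we have $P_\beta^L(x,y)\asymp e^{-\beta s(x,y)}$. Reversing paths gives
$$U(x)+s(x,y)=U(y)+s(y,x). \tag{1}$$
This common value is at least the highest energy on a minimizing path. For neighbors, $s(x,y)=(U(y)-U(x))^+$.

Summation over the end states yields $Q_\beta(x,y)\asymp e^{-\beta k(x,y)}$, where
$$k(x,y)=\min\Big\{\sum_{j=1}^p s(x,v_j)+c_i(x,v)\ \Big|\ v\in X^p,\ 1\le i\le p,\ v_i=y\Big\}. \tag{2}$$
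Every type has an index $i$ with $c_i=0$, because the selection probabilities sum to one. Using $v=(y,\dots,y)$ for the upper bound, we get
$$s(x,y)\le k(x,y)\le p\,s(x,y). \tag{3}$$

By the Matrix-Tree Theorem [FW84, Ch. 6, Lemma 3.1], $\mu_\beta(x)$ is proportional to the sum of $\prod_{(y\to z)\in g}Q_\beta(y,z)$ over all spanning trees $g$ directed towards $x$. Hence
$$\mu_\beta(x)\asymp e^{-\beta W(x)}$$
for a function $W$ with $\min W=0$, the *virtual energy*. Thus $F$ is reliable if and only if $\{W=0\}\subset X_{\min}$ on every landscape.

The functions $k$ and $W$ depend only on the graph and on the energy differences. We may therefore specify a landscape by a connected graph and an energy, taking for $q(x,\cdot)$ the uniform distribution on $x$ and its neighbors.

From $\mu_\beta(y)\ge\mu_\beta(x)Q_\beta(x,y)$ we obtain
$$W(y)\le W(x)+k(x,y). \tag{4}$$
By (3) and (4), $W$ is constant on every connected set of constant energy.

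For $V:X\to\mathbb R$ and $A\subset X$ put
$$e_V(A):=\min\{V(x)+k(x,y)\mid x\in A,\ y\notin A\}.$$

**Lemma 2.1** *(Balance equations) We have $e_V(A)=e_V(A^c)$ for all $A\subset X$ if and only if $V-W$ is constant.*

**Proof:** In equilibrium the flow out of $A$ equals the flow into $A$. Comparing exponential orders gives $e_W(A)=e_W(A^c)$.

Conversely, let $V$ satisfy the equations, and let $A$ be the set on which $W-V$ takes its minimum $m$. If $A\ne X$, then
$$e_W(A)=m+e_V(A)=m+e_V(A^c)<e_W(A^c),$$
a contradiction. $\square$

### 2.2 Convergence under (A) and (B)

Define
$$E_\lambda(x,y):=U(x)+s(x,y)+\lambda\max\{U(x),U(y)\}.$$
By (1), $E_\lambda$ is symmetric.

**Proposition 2.2** *Condition (A) implies*
$$k(x,y)\ge s(x,y)+\lambda(U(y)-U(x))^+, \tag{5}$$
*or equivalently $(1+\lambda)U(x)+k(x,y)\ge E_\lambda(x,y)$.*

*Suppose that (B) holds as well. Then (5) is an equality for neighbors, and it is an equality for all pairs if $L=1$ or $\lambda>0$. In every case $W=(1+\lambda)(U-\min U)$, so that $F$ is reliable.*

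**Proof:** In (2) the term $j=i$ equals $s(x,y)$. The other terms sum to at least $\sum_{j\ne i}\Delta_j^++c_i$. This is nonnegative, and by (A) it is at least $\lambda\Delta_i$. Thus (5) holds.

Now assume (B). Let $x\ne y$ and $\Delta=U(y)-U(x)$. For neighbors with $\Delta\le0$, both sides of (5) vanish by (3). For neighbors with $\Delta>0$, condition (B) gives
$$k(x,y)\le\min_m\{m\Delta+\ell_m(\Delta)\}\le(1+\lambda)\Delta.$$
If $L=1$, both sides of (5) are infinite for all other pairs $x\neq y$. If $L\ge2$ and $\lambda>0$, a lone mover gives $k(x,y)\le s(x,y)+\ell(\Delta)=s(x,y)+\lambda\Delta^+$ for every pair.

Put $V=(1+\lambda)U$. When (5) is an equality for all pairs, the symmetry of $E_\lambda$ gives $e_V(A)=e_V(A^c)$.

In the remaining case $\lambda=0$. Every path from $A$ to $A^c$ contains an edge between these sets, and (5) is an equality on edges. Therefore
$$e_V(A)=\min\{\max\{U(x),U(y)\}\mid x\in A,\ y\notin A\text{ neighbors}\},$$
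which is again symmetric in $A$ and $A^c$. Now apply Lemma 2.1. $\square$

### 2.3 Preparations for the proof of necessity

Call a state *flat* if $U$ is constant on the ball of radius $2L$ around it.

Let $t_1$ and $t_2$ be flat states of two disjoint landscapes on $X^1$ and $X^2$. To *glue* them, add a constant to the second energy so that $t_1$ and $t_2$ have the same energy, and identify these two states to a single state $t$. Flat states remain flat. Indeed, if a ball of radius $2L$ gains new states, then it contains $t$, and all its new states have energy $U(t)$.

**Lemma 2.3** *(Gluing formula) The virtual energy of the glued landscape satisfies $W-W(t)=W_i-W_i(t_i)$ on $X^i$, for $i=1,2$.*

**Proof:** Let $x\in X^i$. If $x$ has distance at least $L$ from $t$, then all paths of at most $L$ edges from $x$ stay in $X^i$. So $k(x,\cdot)$ is not changed by the gluing.

If the distance is less than $L$, all these paths have constant energy. By (3), $k(x,y)$ is then $0$ for $y$ within distance $L$ of $x$, and $\infty$ otherwise, both before and after the gluing.

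Consequently $k=k_i$ on $X^i\times X^i$. Every other pair $x,y$ of finite cost lies within distance $L$ of $t$ and has $k(x,y)=k(y,x)=0$.

Define $V=W_i-W_i(t_i)$ on $X^i$. This function vanishes within distance $L$ of $t$, so the new pairs contribute equally to $e_V(A)$ and $e_V(A^c)$. The pairs inside $X^i$ also contribute equally, by Lemma 2.1 for $A\cap X^i$. Hence $V-W$ is constant. $\square$

A *plateau* is a path of $2L+1$ states of equal energy. To *attach* it to a state means to join its first state to that state by an edge. Its last state is then flat.

For $\Delta>0$, the *step* $S(\Delta)$ consists of two plateaus of energies $0$ and $\Delta$ whose first states are joined. Its two flat ends are called its bottom and its top. Put $\sigma(\Delta)=W(\text{top})-W(\text{bottom})$. By Lemma 2.1, $\sigma(\Delta)$ is the least cost $k(x,y)$ from the lower to the upper plateau. So (3) gives
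$$\Delta\le\sigma(\Delta)\le p\Delta. \tag{6}$$

**Definition 2.4** *$F$ is conservative if, on every landscape, flat states of equal energy have equal virtual energy.*

**Lemma 2.5** *Let $F$ be conservative. Then there is $\lambda\in[0,p-1]$ such that $W-(1+\lambda)U$ is constant on the flat states of each landscape. Condition (A) holds with this $\lambda$.*

**Proof:** Glue the top of $S(\Delta)$ to the bottom of $S(\Delta')$, and the top of $S(\Delta')$ to the top of $S(\Delta+\Delta')$. The two free ends have equal energy, so Lemma 2.3 gives
$$\sigma(\Delta)+\sigma(\Delta')=\sigma(\Delta+\Delta').$$
A positive additive function on $(0,\infty)$ is increasing, and therefore linear. By (6), $\sigma(\Delta)=(1+\lambda)\Delta$ with $0\le\lambda\le p-1$.

Let $t,t'$ be flat with $\Delta=U(t')-U(t)>0$. Glue the bottom of $S(\Delta)$ to $t$ and compare its top with $t'$. This gives $W(t')-W(t)=(1+\lambda)\Delta$.

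To prove (A) we may assume $\Delta_i>0$. Realize the given type on a star with center $x$ whose leaves are the distinct states $v_j\ne x$. Attach a plateau of energy $U(x)$ to $x$, and a plateau of energy $U(v_i)$ to $v_i$. By the first assertion, (4) and (2),
$$(1+\lambda)\Delta_i=W(v_i)-W(x)\le k(x,v_i)\le\Delta_i+\sum_{j\ne i}\Delta_j^++c_i(x,v).\quad\square$$

### 2.4 No reliability without (A) and (B)

Call a landscape *biased* if $\{W=0\}\subset X_{\min}$ and some flat state $t\in X_{\min}$ has $W(t)>0$. A biased landscape will produce both the failure of convergence and the unbounded speed-up.

**Proposition 2.6** *Suppose that no $\lambda\in[0,p-1]$ satisfies both (A) and (B). Then a biased landscape exists. If in addition $L\ge2$ and $\ell(0)=0$, then $F$ is not conservative.*

**Proof:** First suppose that $F$ is not conservative. Take flat states $t,t'$ of equal energy with $W(t)<W(t')$. Let $M$ exceed the oscillations of $U$ and $W$, and glue the top of a copy of $S(M)$ to each of $t$ and $t'$. The two lower plateaus now form $X_{\min}$. By Lemma 2.3 and (6), $W$ is minimal exactly on the one below $t$. This landscape is biased.

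From now on let $F$ be conservative, and take $\lambda$ from Lemma 2.5. We must construct a biased landscape and show that $\ell(0)>0$ if $L\ge2$.

Condition (A) holds, so (B) fails at some $\Delta$. Choose this $\Delta$ positive if possible. In view of (A), the failure means
$$\ell(\Delta)>\lambda\Delta^+\ \ \text{ if }L\ge2,\qquad \min_m\{m\Delta+\ell_m(\Delta)\}>(1+\lambda)\Delta\ \ \text{ if }L=1. \tag{7}$$

Fix $h>p|\Delta|$. Begin with a state $x$ of energy $0$, a neighbor $z'$ of energy $2h$, and a plateau $R$ of energy $0$ attached to $z'$. We complete the landscape in one of two ways. In both, $w$ denotes the value of $W-(1+\lambda)U$ on the flat states, and we show that
$$W(x)<w\quad\text{and}\quad\Delta>0. \tag{8}$$

*Case a) $L=1$ or $\lambda=0$.* Here (B) concerns only positive arguments, so $\Delta>0$. Attach to $x$ a plateau of energy $\Delta$ with first state $y_1$.

Every tuple in (2) that leads out of $x$ costs more than $(1+\lambda)\Delta$:

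- If it has a coordinate in $\{z'\}\cup R$, it costs at least $2h>p\Delta$.
- Otherwise, for $L=1$, its coordinates lie in $\{x,y_1\}$ and (7) applies.
- Otherwise, for $L\ge2$, we have $\lambda=0$. One mover costs at least $\Delta+\ell(\Delta)>\Delta$, and two or more cost at least $2\Delta$.

Since $k(y_1,x)=0$, Lemma 2.1 yields
$$W(x)+(1+\lambda)\Delta<e_W(\{x\})=e_W(\{x\}^c)\le W(y_1)=w+(1+\lambda)\Delta.$$
This proves (8).

*Case b) $L\ge2$ and $\lambda>0$.* Add the following:

- a plateau $T$ of energy $h$, attached to $x$;
- a path $x,z,y_1,\dots,y_L$ with $U(z)=h$ and $U(y_j)=\Delta$;
- one plateau of energy $\Delta$ and $p-1$ plateaus of energy $0$, all attached to $y_L$.

We first claim that
$$k(x,y)>h+\lambda\Delta^+\quad\text{for all }y\ne x. \tag{9}$$
For $y\in T\cup\{z\}$, (5) gives $k(x,y)\ge h+\lambda h$. For $y\in R\cup\{z'\}$ we have $k(x,y)\ge2h$. Both bounds exceed $h+\lambda\Delta^+$.

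The only other states within distance $L$ of $x$ are $y_1,\dots,y_{L-1}$. A lone mover reaches them at cost at least $h+\ell(\Delta)>h+\lambda\Delta^+$. A tuple with two or more movers costs at least $2h$, because every neighbor of $x$ has energy at least $h$. This proves (9).

Next we claim that
$$k(y_1,x)\le h-\Delta+\lambda(-\Delta)^+. \tag{10}$$
Note that $s(y_1,x)=h-\Delta$.

Let $\Delta\ge0$. The first states $u_1,\dots,u_{p-1}$ of the plateaus of energy $0$ at $y_L$ satisfy $s(y_1,u_j)=0$. Seen from $y_1$, all orderings of $x,u_1,\dots,u_{p-1}$ have the same type. This type has an index $i$ with $c_i=0$, and placing $x$ at that index gives (10).

Let $\Delta<0$. By the choice of $\Delta$, (B) holds at all positive arguments. So $\ell(-\Delta)=-\lambda\Delta$, and a lone mover gives (10).

Since $W(y_1)=w+(1+\lambda)\Delta$, Lemma 2.1 together with (9) and (10) yields
$$W(x)+h+\lambda\Delta^+<e_W(\{x\})=e_W(\{x\}^c)\le W(y_1)+k(y_1,x)\le w+h+\lambda\Delta^+.$$
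Thus $W(x)<w$.

If $\Delta\le0$, then $\ell(h)=\lambda h$ by the choice of $\Delta$. By (4), the value of $W$ on $T$ is then at most $W(x)+(1+\lambda)h<w+(1+\lambda)h$. This is impossible, because $T$ contains a flat state. So (8) holds in this case too.

*Conclusion in both cases.* As $\Delta>0$, the least energy is $0$. Every state other than $x$, $z$, $z'$ lies in a connected set of constant energy that contains a flat state. At such a state $W\ge w>W(x)$.

The states $z'$ and (if present) $z$ are strict local maxima. They can be left at cost $0$ but entered only at positive cost, so $W>0$ there by Lemma 2.1.

Hence $\{W=0\}=\{x\}\subset X_{\min}$. The flat end of $R$ is a global minimum with $W=w>0$, and the landscape is biased.

Finally let $L\ge2$. A lone mover can then go from $x$ to the first state of $R$, so
$$w+2h\le e_W(R)=e_W(R^c)\le W(x)+2h+\ell(0).$$
Therefore $\ell(0)\ge w>0$. $\square$

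**Proof of Theorem 1.4:** Sufficiency and the formula for $\mu_\beta$ are contained in Proposition 2.2.

If no $\lambda$ satisfies (A) and (B), take a biased landscape with its flat state $t$. Choose $0<\varepsilon<W(t)/p$ and glue the top of $S(\varepsilon)$ to $t$. The lower plateau of this step is now $X_{\min}$. By Lemma 2.3 and (6), its virtual energy is at least $W(t)-p\varepsilon>0$. Hence $\mu_\beta(X_{\min})\to0$. $\square$

### 2.5 The threshold for Boltzmann selection

**Proof of Corollary 1.5:** a) All $c_i$ lie in $\{0,\infty\}$, so (B) forces $\lambda=0$. Then (A) is automatic, and (B) is the stated condition.

b) For $B_\theta$ we have $c_i=\theta(\Delta_i-\Delta_*)$, where $\Delta_*=\min_j\Delta_j$. With $\lambda=\min\{\theta,p-1\}$,
$$c_i+\sum_{j\ne i}\Delta_j^+\ge\lambda(\Delta_i-\Delta_*)+(p-1)\Delta_*^+\ge\lambda\Delta_i,$$
so (A) holds. Moreover $\ell_m(\Delta)=\theta\Delta^+$ for $m<p$, and $\ell_p=0$. For $L=1$ this gives (B) with the same $\lambda$. For $L\ge2$, (B) holds exactly for the value $\theta$, which must then lie in $[0,p-1]$. $\square$

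**Example 2.7** *Let $L\ge2$ and $\theta>p-1$. Consider $B_\theta$ on the path $x_0,\dots,x_{L+1}$ with energies $0,2,1,\dots,1,-\varepsilon$. To leave $x_0$, either all processors move, or a mover is preferred to a processor that stayed. This costs at least $\min\{2p,2+\theta\}$. Also $k(x_2,x_0)=1$ and $W(x_2)\le W(x_{L+1})+p(1+\varepsilon)$. Lemma 2.1 gives*
$$W(x_{L+1})-W(x_0)\ge\min\{p-1,\ \theta-(p-1)\}-p\varepsilon .$$
*For small $\varepsilon>0$ the unique global minimum $x_{L+1}$ therefore has vanishing mass. For $L=2$ this landscape has four states.*

### 2.6 Depths and hitting times

For $x\notin X_{\min}$ define
$$H(x):=\min\ \max_{0\le i<n}\big(W(x_i)+k(x_i,x_{i+1})\big),\qquad d_F(x):=H(x)-W(x),$$
where the minimum is over all sequences $x=x_0,\dots,x_n$ ending in $X_{\min}$.

For sequential annealing we have $k=s$, and $W=U-\min U$ by (1) and Lemma 2.1. In that case we write $d(x)$ for the depth. Thus $U(x)+d(x)$ is the least possible maximum of $U$ on a path from $x$ to $X_{\min}$.

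The next lemma is classical, see [FW84] and [Ca99]. We include the proof because $X_{\min}$ need not be the zero set of $W$.

**Lemma 2.8** *We have $\Gamma_F=\max_xd_F(x)$ and $\Gamma=\max_xd(x)$.*

**Proof:** For $x\notin X_{\min}$, let $r(x)$ be the probability of reaching $X_{\min}$ from $x$ before returning to $x$. The mean number of visits to $x$ before $\tau$ is at most $1/r(x)$, with equality when the chain starts at $x$. So $\max_x\mathbb E_x\tau\asymp\max_x1/r(x)$, and it suffices to show $\mu_\beta(x)r(x)\asymp e^{-\beta H(x)}$.

Let $A$ consist of $x$ and all states reachable from it through pairs with $W(y)+k(y,z)<H(x)$. Then $A\cap X_{\min}=\emptyset$ and $e_W(A)\ge H(x)$. The probability $r(x)$ is at most the mean number of jumps from $A$ to $A^c$ in one excursion from $x$. This mean equals $\mu_\beta(x)^{-1}\sum_{y\in A,z\notin A}\mu_\beta(y)Q_\beta(y,z)$, which gives the upper bound.

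For the lower bound, let $f(y)$ be the probability of being at $x$ at some time before $\tau$, starting from $y$. Then
$$\mu_\beta(x)r(x)=\sum_y\mu_\beta(y)f(y)(f-Q_\beta f)(y)=\tfrac12\sum_{y,z}\mu_\beta(y)Q_\beta(y,z)(f(y)-f(z))^2 .$$
Along a repetition-free sequence attaining $H(x)$, the function $f$ goes from $1$ to $0$. Some step changes it by at least $1/|X|$, and the corresponding term gives the lower bound. $\square$

**Lemma 2.9** *Let $F$ be reliable with pressure $\lambda$, and normalize $\min U=0$.*

*i) $d_F(x)\le(1+\lambda)d(x)$, with equality if $L=1$.*

*ii) If $d(x)>0$ and $x$ maximizes $d$ or $d/U$ on $X\setminus X_{\min}$, then $d_F(x)\ge d(x)$.*

*iii) $d_F(x)/(1+\lambda)$ depends on $F$ only through $\lambda$, and is non-increasing in $\lambda$.*

**Proof:** By Proposition 2.2,
$$d_F(x)=\min\ \max_iE_\lambda(x_i,x_{i+1})-(1+\lambda)U(x). \tag{11}$$
This is immediate if $L=1$ or $\lambda>0$. If $\lambda=0$, both sides equal $d(x)$. Indeed, replacing a jump by the edges of an $s$-minimizing path does not increase either maximum, and (5) is an equality on edges.

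For neighbors, $E_\lambda(y,z)=(1+\lambda)\max\{U(y),U(z)\}$. This gives i).

In general,
$$\frac{E_\lambda(y,z)}{1+\lambda}=\max\{U(y),U(z)\}+\frac{s(y,z)-(U(z)-U(y))^+}{1+\lambda}.$$
The last numerator is nonnegative, which gives iii).

For ii), let $C$ be the connected component of $x$ in $\{U<U(x)+d(x)\}$. It does not meet $X_{\min}$, and $U(y)+d(y)\ge U(x)+d(x)$ for $y\in C$. A state $y\in C$ with $U(y)<U(x)$ would thus contradict the maximality of $x$. So $U\ge U(x)$ on $C$.

Every sequence in (11) contains a jump from some $y\in C$ to some $z\notin C$. Every path from $y$ to $z$ reaches the level $U(x)+d(x)$. Hence
$$E_\lambda(y,z)\ge U(x)+d(x)+\lambda U(x),$$
and ii) follows. $\square$

**Proof of Theorem 1.7:** Part a) follows from Lemmas 2.8 and 2.9.

In part b), $F$ is not conservative, by Theorem 1.4 and Proposition 2.6. Take flat states $a,a'$ of equal energy with $W(a')<W(a)$. Choose $\varepsilon>0$ with $p\varepsilon<W(a)-W(a')$. Glue the bottom of $S(\varepsilon)$ to $a'$, and call its top $b$. In the resulting landscape $G$,
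$$U(b)-U(a)=\varepsilon>0,\qquad W(a)-W(b)=:\eta>0.$$
Let $K_0$ bound the oscillations of $U_G$ and $W_G$.

Glue $m\ge2$ copies of $G$ in a row, the state $b$ of each copy to the state $a$ of the next. By Lemma 2.3, on the $j$-th copy
$$U=U_G+(j-1)\varepsilon,\qquad W=W_G+(m-j)\eta .$$
So the energy rises along the row while the virtual energy falls.

*The second landscape* is this row. Here $X_{\min}$ lies in the first copy. From a state $x$ of copy $j$ it can be reached within the copies $1,\dots,j$, where $U\le U(x)+K_0$. Thus $\Gamma\le K_0$.

The set $\{W=0\}$ lies in the last copy, where $U\ge\max U-K_0$. Also $\max U-\min U\ge m\varepsilon$. Since $W\ge(m-1)\eta$ on $X_{\min}$, (4) shows that $d_F(x)\ge(m-1)\eta$ whenever $W(x)=0$.

*The first landscape* is obtained by gluing the top of $S(M)$ to the last $b$, with $M$ so large that the lower plateau becomes $X_{\min}$. Every path from the first $a$ to $X_{\min}$ passes through the last $b$, so $\Gamma\ge m\varepsilon$.

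From a state $x$ of copy $j$, follow edges through the copies $j,\dots,m$ and down the step. On this path $W\le W(x)+K_0$, and every edge has $k\le pK_0$ by (3). The states of the upper plateau of $S(M)$ have depth $0$. Hence $\Gamma_F\le(p+1)K_0$.

It remains to take $m$ equal to a sufficiently large constant multiple of $n$. $\square$

## 3 Speed of the inhomogeneous algorithm

### 3.1 At most linear speed-up for reliable selection functions

We use the following theorem, due to Catoni [Ca92] for sequential annealing and to Trouvé [T96] in general; see also [Ca99]. Suppose that $Q_\beta\asymp e^{-\beta k}$ is irreducible, that $\{W=0\}=X_{\min}$, and that some depth is positive. Then the optimal exponent is
$$\alpha_F=\min\Big\{\frac{W(x)}{d_F(x)}\ \Big|\ x\notin X_{\min},\ d_F(x)>0\Big\}. \tag{12}$$
In particular, $\alpha$ is the minimum of $(U(x)-\min U)/d(x)$ over the states with $d(x)>0$.

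**Proof of Theorem 1.6 a):** Normalize $\min U=0$, so that $W=(1+\lambda)U$. On a nontrivial landscape some $d_F(x)$ is positive by Lemma 2.9 ii), so (12) applies.

Lemma 2.9 i) gives $\alpha_F\ge\alpha$, with equality for $L=1$. For a maximizer $x$ of $d/U$, part ii) gives
$$\alpha_F\le\frac{(1+\lambda)U(x)}{d(x)}=(1+\lambda)\alpha .$$
By part iii), $\alpha_F$ is a non-decreasing function of the pressure. By Corollary 1.5, $B_{p-1}$ is reliable and has the largest possible pressure. Hence $\alpha_F\le\alpha_{B_{p-1}}$.

Now let $L\ge2$. Consider the path with energies $1,2,\dots,2,0$, where the value $2$ occurs $m$ times. Only its first state $x$ has positive depth, and $\alpha=1$. For $m=1$, (11) gives $d_F(x)=1$, so $\alpha_F=1+\lambda$. For $m=L$, every sequence from $x$ to $X_{\min}$ of finite cost visits a state of energy $2$. Then $d_F(x)=1+\lambda$ and $\alpha_F=1$. $\square$

### 3.2 Unbounded speed-up for all other selection functions

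**Proof of Theorem 1.6 b):** By Theorem 1.4 and Proposition 2.6 there is a biased landscape, with a flat state $t\in X_{\min}$ such that $W(t)>0$. Let $\eta$ be the least positive value of $W$ on it.

For $0<\varepsilon\le1$, glue three steps in succession, starting at $t$: first $S(1)$ upwards, then $S(\varepsilon)$ upwards, then $S(1)$ downwards. The free end has energy $\min U+\varepsilon$ and sequential depth $1$. So the new landscape is nontrivial, and
$$\alpha\le\varepsilon .$$

By Lemma 2.3, every new state has virtual energy at least $W(t)\ge\eta$. The set $\{W=0\}$ is unchanged and still lies in $X_{\min}$. Consequently
$$\mu_\beta(X\setminus X_{\min})\le Ce^{-\beta\eta}.$$
Here and below, $C$ and $c$ are positive constants that may depend on $\varepsilon$.

The number $n$ of states does not depend on $\varepsilon$, and the oscillation of $U$ is at most some $D$ independent of $\varepsilon$. Put $K=npD$. By (3), every edge has cost at most $pD$, and $k(x,x)=0$. Thus $Q_\beta^n(x,y)\ge ce^{-\beta K}$ for all $x,y$.

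Run $N$ rounds at the constant value $\beta=(\ln N)/(2K)$. Doeblin's bound gives, for every starting state,
$$\mathbb P_x(X_N\notin X_{\min})\le\big(1-cN^{-1/2}\big)^{\lfloor N/n\rfloor}+CN^{-\eta/(2K)}.$$
The first term decays faster than every power of $N$. Therefore $\alpha_F\ge\eta/(2K)$, and
$$\frac{\alpha_F}{\alpha}\ge\frac{\eta}{2K\varepsilon}\longrightarrow\infty\qquad(\varepsilon\to0).$$

The last assertion of the theorem follows from a) and b), since $1+\lambda\le p$. $\square$
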